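# 1 A one-sided delta method for nested estimation of mutual information

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

The purpose of this essay is to give a short, elementary proof of the bias expansion for the Nested Monte Carlo (NMC) estimator of the mutual information

$$I(\mathbf{x},\mathbf{y})=\mathbb{E}_{p(\mathbf{x},\mathbf{y})}\left[\log\frac{p(\mathbf{y}|\mathbf{x})}{p(\mathbf{y})}\right].$$

This expansion is Theorem 1 of the collection that we cite as *Essays*, and we take it to be that collection's main theorem. Its proof is the template for Theorems 2, 4 and 5 there. (The other candidate, Theorem 15, is the classical Donsker–Varadhan formula applied on a product space.)

The expansion goes back to Ryan (2003) and was studied further by Beck et al. (2018) and Zheng et al. (2018). The contribution of *Essays* is a rigorous remainder under two moment conditions. Following Goda et al. (2020), its proof bounds the *absolute value* of the Taylor remainder of the logarithm. This produces a high absolute moment of a sample mean, which is controlled by quoting the Marcinkiewicz–Zygmund inequality. The same inequality underlies the parallel results of Domke and Sheldon (2018) and Chérief-Abdellatif et al. (2025) in variational inference.

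Our observation is that this machinery is unnecessary if the remainder keeps its *sign*. From below, the remainder is bounded by a cubic whose expectation is known exactly. From above, it is positive only when the sample mean falls short of its expectation. Because the summands are nonnegative, that shortfall is controlled by $e^{-u}\le 1-u+u^2/2$.

We borrow three ideas. The exponential estimate for nonnegative summands is standard (Maurer, 2003). An integral form of the remainder is used by Domke and Sheldon (2018). The use of Hölder's inequality and convexity for the logarithmic factor is due to Goda et al. (2020), and also appears in *Essays*.

Section 1.2 contains the whole proof. The later sections are optional supplements. They recover Theorems 2 and 4 of *Essays* by the same method, and sharpen the remainder in Theorem 1 to its best possible order.

## 1.2 Expectation of the Nested Monte Carlo estimator

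Draw $(\mathbf{x}_i,\mathbf{y}_i)\sim p(\mathbf{x},\mathbf{y})$ and $\mathbf{x}_{ij}\sim p(\mathbf{x})$, all independently. The NMC estimator is

$$A_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf{y}_i|\mathbf{x}_i)}{\frac1m\sum_{j=1}^m p(\mathbf{y}_i|\mathbf{x}_{ij})}.$$

**Notation** Write $z_+=\max(z,0)$ and $\|X\|_k=\mathbb{E}[|X|^k]^{1/k}$. Let $U=p(\mathbf{y}|\mathbf{x})/p(\mathbf{y})$ with $\mathbf{x},\mathbf{y}\sim p(\mathbf{x})p(\mathbf{y})$, and let

$$\chi^2=\mathbb{E}[(U-1)^2]=\mathbb{E}_{p(\mathbf{y})}\left[\frac{\operatorname{Var}_{p(\mathbf{x})}[p(\mathbf{y}|\mathbf{x})]}{p(\mathbf{y})^2}\right].$$

The mutual information is $I=\mathbb{E}[U\log U]$, which is finite whenever $\chi^2$ is.

**Theorem 1** (Expectation of $A_{n,m}$). *Let $p,q>1$ satisfy $1/p+1/q=1$, and assume that $\mathbb{E}[U^{3p}]<\infty$ and $\mathbb{E}[|\log U|^q]<\infty$. Then*

$$\mathbb{E}[A_{n,m}]=I+\frac{\chi^2}{2m}+\mathcal{O}(m^{-3/2}).$$

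*More precisely, for all $n,m\ge1$,*

$$-\frac{\mathbb{E}[U^3]}{3m^2}\;\le\;\mathbb{E}[A_{n,m}]-I-\frac{\chi^2}{2m}\;\le\;\frac{(3p)^3\,\|U\|_{3p}^3\,(1+\|\log U\|_q)}{m^{3/2}}.\tag{1}$$

*Proof.* Put $U_j=p(\mathbf{y}_1|\mathbf{x}_{1j})/p(\mathbf{y}_1)$ and $S=\frac1m\sum_{j=1}^mU_j$. Each $U_j$ has the law of $U$, and given $\mathbf{y}_1$ they are i.i.d. with mean $1$. Thus $\mathbb{E}[S]=1$, $\mathbb{E}[(1-S)^2]=\chi^2/m$ and $\mathbb{E}[A_{n,m}]=I-\mathbb{E}[\log S]$. The middle term of (1) is therefore $\mathbb{E}[r(S)]$, where

$$r(x)=-\log x-(1-x)-\frac{(1-x)^2}{2}=\frac{(1-x)^3}{3}+\int_x^1\frac{(1-t)^3}{t}\,dt.\tag{2}$$

The two expressions agree because both vanish at $1$ and have derivative $-(1-x)^2/x$. In particular, $r\le0$ on $[1,\infty)$. The integral is nonnegative for every $x>0$, and is at most $(1-x)^3(-\log x)$ for $x\le1$. Hence

$$\tfrac13(1-x)^3\;\le\;r(x)\;\le\;(1-x)_+^3\,h(x),\qquad\text{where } h(x)=1+(-\log x)_+.\tag{3}$$

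*Lower bound.* The cross terms in $(1-S)^3$ have conditional mean zero, so

$$\mathbb{E}[(1-S)^3]=\mathbb{E}[(1-U)^3]/m^2\ge-\mathbb{E}[U^3]/m^2.\tag{4}$$

*Upper bound.* The function $h$ is convex, so $h(S)\le\frac1m\sum_jh(U_j)$. The Hölder and triangle inequalities then give

$$\mathbb{E}[(1-S)_+^3\,h(S)]\le\|(1-S)_+\|_{3p}^3\,(1+\|\log U\|_q).\tag{5}$$

Let $v=\mathbb{E}[U_1^2|\mathbf{y}_1]$, $\lambda=(mv)^{-1/2}$ and $Z=\lambda m(1-S)$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\mathbb{E}[e^Z|\mathbf{y}_1]=e^{\lambda m}\,\mathbb{E}[e^{-\lambda U_1}|\mathbf{y}_1]^m\le e^{\lambda m}\left(1-\lambda+\tfrac1{2m}\right)^m\le e^{1/2}.$$

Now $1-S=Z\sqrt{v/m}$, and $z_+^k\le(k/e)^ke^z$ because $z_+^ke^{-z}$ is largest at $z=k$. So, for every real $k\ge2$,

$$\mathbb{E}[(1-S)_+^k]\le k^km^{-k/2}\,\mathbb{E}[v^{k/2}]\le k^km^{-k/2}\,\mathbb{E}[U^k],\tag{6}$$

where the last step is Jensen's inequality. Substituting the case $k=3p$ into (5) gives the upper bound. The two bounds also show that $r(S)$, and hence $\log S$, is integrable. □

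For comparison, the proof in *Essays* rests on three auxiliary results. Its Lemma 10 bounds the logarithm using Cauchy's form of the remainder and a case analysis of an infinite series. Here that is replaced by the identity (2). Its Lemma 7 and Corollary 8 are the Marcinkiewicz–Zygmund inequality and a consequence of it. That inequality is quoted there, and its usual proof needs symmetrisation and Khintchine's inequality. Here it is replaced by (4) and the few lines leading to (6). The upper tail of $S$ is never estimated, and the constants are explicit.

## 1.3 Variance of the Nested Monte Carlo estimator

The same argument gives Theorem 2 of *Essays*. We keep the notation above and set $W=\log\big(p(\mathbf{y}_1|\mathbf{x}_1)/p(\mathbf{y}_1)\big)$. Note that $v-1=\operatorname{Var}_{p(\mathbf{x})}[p(\mathbf{y}_1|\mathbf{x})]/p(\mathbf{y}_1)^2$.

**Theorem 2** (Variance of $A_{n,m}$). *In addition to the conditions of Theorem 1, assume that $\mathbb{E}[|\log U|^{2q}]<\infty$. Then*

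$$\operatorname{Var}[A_{n,m}]=\frac{\operatorname{Var}[W]}{n}+\frac{\chi^2+\operatorname{Cov}[W,v]}{nm}+\mathcal{O}(n^{-1}m^{-3/2}).$$

*Proof.* All moments of $W$ are finite, since $\mathbb{E}[|W|^k]=\mathbb{E}[U|\log U|^k]$ and $u|\log u|^k/(1+u^2)$ is bounded. With $\bar W=W-I$,

$$n\operatorname{Var}[A_{n,m}]=\operatorname{Var}[W]-2\,\mathbb{E}[\bar W\log S]+\mathbb{E}[(\log S)^2]-\mathbb{E}[\log S]^2.$$

The last term is $\mathcal{O}(m^{-2})$ by Theorem 1. As $W$ and $S$ are independent given $\mathbf{y}_1$, equation (2) gives

$$-2\,\mathbb{E}[\bar W\log S]=\frac{\operatorname{Cov}[W,v]}{m}+2\,\mathbb{E}\big[\bar W\,\mathbb{E}[r(S)|\mathbf{y}_1]\big].$$

Apply (3) and (4) conditionally on $\mathbf{y}_1$, and then Hölder's inequality. The final expectation is at most

$$\frac{\|\bar W\|_q\,\|U\|_{3p}^3}{3m^2}+\|\bar W\|_{2q}\,\|(1-S)_+\|_{3p}^3\,\|h(S)\|_{2q}$$

in absolute value. This is $\mathcal{O}(m^{-3/2})$ by (6) and the bound $\|h(S)\|_{2q}\le1+\|\log U\|_{2q}$.

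Finally, (2) gives

$$(\log x)^2-(1-x)^2=(1-x)^3+2(1-x)r(x)+\left(\tfrac12(1-x)^2+r(x)\right)^2.$$

The last two terms are nonnegative, because $r(x)$ has the sign of $1-x$. The left side is nonpositive for $x\ge1$. Using (3) for $x\le1$, we obtain

$$(1-x)^3\le(\log x)^2-(1-x)^2\le6\,(1-x)_+^3\,h(x)^2.$$

Hence $\mathbb{E}[(\log S)^2]=\chi^2/m+\mathcal{O}(m^{-3/2})$, by (4), Hölder's inequality and (6). □

## 1.4 Prior Contrastive Estimation

The Prior Contrastive Estimation (PCE) estimator of Foster et al. (2020) includes the outer sample in the inner average:

$$B_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf{y}_i|\mathbf{x}_i)}{\frac1{m+1}\left(p(\mathbf{y}_i|\mathbf{x}_i)+\sum_{j=1}^mp(\mathbf{y}_i|\mathbf{x}_{ij})\right)}.$$

We combine our method with the symmetry argument that is standard for contrastive bounds (Poole et al., 2019; Foster et al., 2020). No logarithmic moment is needed.

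**Theorem 3** (Expectation of $B_{n,m}$). *If $\mathbb{E}[U^3]<\infty$, then*

$$\mathbb{E}[B_{n,m}]=I-\frac{\chi^2}{2m}+\mathcal{O}(m^{-3/2}).$$

*Proof.* Let $T$ be the mean of $U_1,\dots,U_{m+1}$, defined as before with one more inner sample. Since $U$ is the density of $p(\mathbf{x},\mathbf{y})$ with respect to $p(\mathbf{x})p(\mathbf{y})$, a change of measure and symmetry give

$$I-\mathbb{E}[B_{n,m}]=\mathbb{E}[U_{m+1}\log T]=\mathbb{E}[T\log T],$$

with $0\log0=0$. The relevant Taylor remainder is

$$\tilde r(x)=x\log x+(1-x)-\frac{(1-x)^2}{2}=\int_x^1\frac{(t-x)(1-t)}{t}\,dt.$$

Replacing the denominator by $1$ can only decrease this integral, on either side of $x=1$. The integral is nonpositive for $x\ge1$, and $(t-x)/t\le1-x$ for $x<t\le1$. Hence

$$\tfrac16(1-x)^3\le\tilde r(x)\le\tfrac12(1-x)_+^3.$$

Neither (4) nor (6) used the logarithmic moment. Applying them to $T$, with $k=3$, gives $\mathbb{E}[T\log T]=\chi^2/(2(m+1))+\mathcal{O}(m^{-3/2})$. The result follows since $1/(m+1)=1/m+\mathcal{O}(m^{-2})$. □

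This is the expansion in Theorem 4 of *Essays*, whose two terms of order $1/m$ equal $-\chi^2/m$ and $\chi^2/(2m)$.

## 1.5 The sharp order of the remainder

For fixed $\mathbf{y}$, Nowozin (2018) expands $\mathbb{E}[\log S]$ in integer powers of $1/m$, assuming moments of all orders. We show that the conditions of Theorem 1 already give a remainder of order $m^{-2}$. This refinement does require an estimate on the upper tail of $S$, which we obtain by the leave-one-out step familiar from Stein (1972).

**Lemma 4** (Upper tail). *Let $U_1,\dots,U_m$ be i.i.d. and positive, with mean $1$ and $w=\mathbb{E}[U_1^3]<\infty$. Their average $S$ satisfies $\mathbb{E}[(S-1)_+^4/S]\le5w/m^2$.*

*Proof.* Let $g(d)=d_+^3/(1+d_+)$. This function is $C^2$, with $0\le g(d)\le d^2$, $0\le g'(d)\le3d^2$ and $g''(d)=2-2(1+d_+)^{-3}\in[0,2]$. Put $X=U_1-1$, $D=S-1$ and $D'=D-X/m$, so that $D'$ is independent of $X$. By symmetry, and then Taylor's theorem at $D'$,

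$$\mathbb{E}[Dg(D)]=\mathbb{E}[Xg(D)]\le\frac{\mathbb{E}[X^2]\,\mathbb{E}[g'(D')]}{m}+\frac{\mathbb{E}[|X|^3]}{m^2}\le\frac{3\,\mathbb{E}[X^2]^2+\mathbb{E}[|X|^3]}{m^2}.$$

The left side is the quantity to be bounded. By Cauchy–Schwarz, $\mathbb{E}[X^2]^2\le\mathbb{E}[U_1^2]^2\le\mathbb{E}[U_1]\,\mathbb{E}[U_1^3]=w$. Also, $\mathbb{E}[|X|^3]\le1+w\le2w$. □

**Theorem 5** (Sharp remainder). *Under the conditions of Theorem 1,*

$$\mathbb{E}[A_{n,m}]=I+\frac{\chi^2}{2m}+\mathcal{O}(m^{-2}),$$

*and the exponent $2$ cannot be increased in general.*

*Proof.* Let $\rho(x)\ge0$ be the integral in (2). By the equality in (4), it suffices to show that $\mathbb{E}[\rho(S)]=\mathcal{O}(m^{-2})$. For $x\le1$,

$$\rho(x)=\frac{(1-x)^4}{4}+\int_x^1\frac{(1-t)^4}{t}\,dt\le(1-x)^4\,h(x).$$

For $x\ge1$ we have $\rho(x)\le(x-1)^4/(3x)$, because $(t-1)/t$ is increasing.

Cauchy–Schwarz gives $v^2\le\mathbb{E}[U_1^3|\mathbf{y}_1]$, and so $\mathbb{E}[v^{2p}]\le\mathbb{E}[U^{3p}]$. On $\{S\le1\}$, use Hölder's inequality and the first inequality in (6) with $k=4p$. On $\{S>1\}$, use Lemma 4 conditionally on $\mathbf{y}_1$. Together these give

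$$\mathbb{E}[\rho(S)]\le\frac{(4p)^4\,\|U\|_{3p}^3\,(1+\|\log U\|_q)}{m^2}+\frac{5\,\mathbb{E}[U^3]}{3m^2}.$$

For sharpness, let $x,y\in\{-1,1\}$, with $x$ uniform and $p(y|x)=(1+axy)/2$ for some $0<a<1$. Then $1-S$ is symmetric, is bounded by $a$ in absolute value, and has variance $a^2/m$. Since $r(S)=\sum_{k\ge3}(1-S)^k/k$ and the odd moments vanish,

$$\mathbb{E}[r(S)]\ge\tfrac14\,\mathbb{E}[(1-S)^4]\ge\frac{a^4}{4m^2}.\qquad\square$$

## References

Joakim Beck, Ben Mansour Dia, Luis F. R. Espath, Quan Long, and Raúl Tempone. Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain. *Computer Methods in Applied Mechanics and Engineering*, 334:523–553, 2018.

Badr-Eddine Chérief-Abdellatif, Randal Douc, Arnaud Doucet, and Hugo Marival. On the asymptotics of importance weighted variational inference. *arXiv preprint arXiv:2501.08477*, 2025.

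Justin Domke and Daniel Sheldon. Importance weighting and variational inference. In *Advances in Neural Information Processing Systems 31*, 2018.

*Essays.* A collection of five essays beginning with "Bayesian experimental design for model selection: variational and classification approaches". See in particular Essay 4, "Statistical estimation of mutual information".

Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *International Conference on Artificial Intelligence and Statistics*, pages 2959–2969, 2020.

Takashi Goda, Tomohiko Hironaka, and Takeru Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stochastic Analysis and Applications*, 38(4):581–600, 2020.

Andreas Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

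Sebastian Nowozin. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. In *International Conference on Learning Representations*, 2018.

Ben Poole, Sherjil Ozair, Aäron van den Oord, Alex Alemi, and George Tucker. On variational bounds of mutual information. In *International Conference on Machine Learning*, pages 5171–5180, 2019.

Kenneth J. Ryan. Estimating expected information gains for experimental designs with application to the random fatigue-limit model. *Journal of Computational and Graphical Statistics*, 12(3):585–603, 2003.

Charles Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 2, pages 583–602, 1972.

Sue Zheng, Jason Pacheco, and John Fisher. A robust approach to sequential information theoretic planning. In *International Conference on Machine Learning*, pages 5941–5949, 2018.
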